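# Limits of D-GRIL: Finding Critical Points with 2-parameter Persistence is CLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** D-GRIL learns a bifiltration function by sub-gradient descent through the vectorization GRIL, with a guarantee of asymptotic convergence to critical points. We show that no algorithm can make this guarantee polynomial unless every problem in $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$ is solvable in polynomial time. For every worm length $\ell\ge2$, coming within one eighth of a grid step of a critical point is CLS-complete, even for a linear loss on the $0$-th homology of a forest. For $\ell=1$, which covers the classical landscapes, we find an exact critical point in polynomial time. Training the center points makes that case CLS-complete as well.

## 1 Introduction

Persistent homology has become a common component of machine learning pipelines. Its output depends on a filter function, which can be learnt together with the rest of the model (Hofer et al., 2020). The theory behind this practice is asymptotic. Building on Davis et al. (2020), Carrière et al. (2021) show that stochastic sub-gradient descent on persistence-based losses converges to critical points. Scoccola et al. (2024) treat the multiparameter case, and Carrière et al. (2026) survey the area.

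Mukherjee et al. (2024) give a guarantee of this kind for D-GRIL, a layer built on the 2-parameter vectorization GRIL (Xin et al., 2023). A classical landscape layer (Bubenik, 2015; Vipond, 2020) measures ranks over segments or squares around fixed sample points. D-GRIL adds two ingredients. It replaces the squares by longer shapes called $\ell$-worms, and it trains the center points of these worms.

In this paper, we ask whether the guarantee can be improved to a polynomial bound, for sub-gradient descent or any other method. To isolate the topological layer, we take the loss to be linear in the GRIL values and optimize the vertex values directly. Weights and grid coordinates are integers of polynomial magnitude. The complexity of finding a critical point is then as follows.

| Shape | Fixed center points | Trained center points |
|---|---|---|
| Square ($\ell=1$) | polynomial time | CLS-complete |
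| $\ell$-worm, any fixed $\ell\ge2$ | CLS-complete | CLS-complete |

Thus either ingredient alone makes the layer as hard as the general problem solved by gradient descent. Hardness also holds for discrete 2-worms with trained center points, the combination used in the experiments on D-GRIL.

The closest work on rates is by Leygonie et al. (2023). Their gradient sampling method for persistence losses has a rate for Goldstein stationarity, which is weaker than being near a critical point. For proximity to stationary points, Kornowski and Shamir (2022) prove black-box lower bounds over general Lipschitz functions, which do not apply to an explicit GRIL loss. Tian and So (2025) show that *testing* stationarity of piecewise affine functions is hard. We reduce from the theorem of Fearnley et al. (2024) on quadratic programs. We know of no published hardness result for finding critical points of a persistence-based loss.

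## 2 Overview

GRIL is affine on the cells of a hyperplane arrangement. For squares with fixed center points, every hyperplane has the form $\theta_a=c$ or $\theta_a\pm\theta_b=c$ with $c$ an integer. The vertices of such an arrangement are half-integral, so a descent from vertex to vertex stops quickly.

A longer worm has a slanted side, which responds to the *sum* of the two coordinates of a simplex. A trained center point has a similar effect, because it can force two differences of coordinates to agree. In both cases a GRIL loss can impose equations $z_1+z_2=z_3+z_4$. Repeated averaging then produces exponentially precise coefficients from small integer data.

We use these equations to simulate a quadratic polynomial, approximating each square by iterates of the tent map as in Yarotsky (2017). The main difficulty, which Fearnley et al. (2024) also face, is that simulating a non-smooth circuit by penalties creates spurious critical points at its kinks. We constrain each iterate from one side only and show that the objective always presses it against that side. At a kink, the ambiguous slope is then multiplied by an exponentially small factor.

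## 3 Background

Section 3.1 recalls GRIL, Section 3.2 defines the computational problems, and Section 3.3 states the hardness result we start from.

### 3.1 Multiparameter persistent homology

Let $K$ be a simplicial complex with $m$ vertices. A function $f\colon K^0\to\mathbb R^2$, viewed as a point of $\mathbb R^{2m}$, defines the lower-star bifiltration in which $K_q$ is spanned by the vertices $v$ with $f(v)\le q$. Homology over $\mathbb Z_2$ in a chosen degree gives a module $M_f$.

The *generalized rank* $\mathsf{rk}(I)$ over an interval $I\subseteq\mathbb R^2$ is the rank of the limit-to-colimit map of $M_f|_I$. It can only drop as $I$ grows. If $M_f$ is a direct sum of interval modules, it counts the summands whose support contains $I$ (Kim and Mémoli, 2021; Botnan et al., 2022).

**Definition 3.1** (Xin et al., 2023). The *$\ell$-worm* of width $d$ at $p$ is the union of the squares of half-side $d$ centered at $p+\alpha(1,-1)$ for $|\alpha|\le(\ell-1)d$. Equivalently,
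$$W_d(p)=p+\{(x,y):|x|\le\ell d,\ |y|\le\ell d,\ |x+y|\le2d\}.$$
GRIL is the function $\lambda_f(p,k)=\sup\{d>0:\mathsf{rk}(W_d(p))\ge k\}$, with $\sup\emptyset=0$.

**Proposition 3.2** (Xin et al., 2023). $|\lambda_f(p,k)-\lambda_{f'}(p,k)|\le\|f-f'\|_\infty$.

Moving $p$ amounts to translating $f$, so GRIL is Lipschitz in $p$ too.

**Remark 3.3.** Mukherjee et al. (2024) use discrete worms. The *discrete 2-worm* keeps only $\alpha\in\{-d,0,d\}$, so its maximal points are $p+(2d,0)$, $p+(d,d)$ and $p+(0,2d)$. Proposition 3.2, on which their convergence argument relies, fails for this shape. Take a path on three vertices, with comparable ends far to the lower left and the middle vertex at $p+(a,b)$, where $a>0$. In degree $0$, $\lambda_f(p,2)$ equals $a$ for $0<b<a$ and $a/2$ for $b\le0$.

We therefore take Definition 3.1 as the default. Our instances for the discrete 2-worm lie in regions where the loss is Lipschitz.

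### 3.2 Critical points

A *linear loss* has the form
$$L=\sum_{j=1}^s\sum_k w_{jk}\,\lambda_f(p_j,k),\qquad w_{jk}\in\mathbb Z.$$
We write $\theta$ for its vector of variables and $\partial L$ for its Clarke subdifferential. A *box* is a product of non-degenerate compact intervals with integer endpoints. A point $\theta$ of a box $B$ is *critical* if some $g\in\partial L(\theta)$ satisfies
$$\langle g,\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in B.\tag{1}$$
In the interior of $B$ this says $0\in\partial L(\theta)$. Minimizers are critical, so critical points exist. A *trajectory* is an absolutely continuous curve with $\dot\theta\in-\partial L(\theta)$ almost everywhere.

**Definition 3.4.** Fix $\ell$. Given $K$, a homology degree, the weights and a box, the following problems ask for a critical point.

- In $\mathrm{Fixed}(\ell)$, the center points are given in $\mathbb Z^2$ and $\theta=f$.
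- In $\mathrm{Trained}(\ell)$, the variables are $\theta=(f,p_1,\dots,p_s)$.

All integers in the input are written in unary.

### 3.3 The class CLS

The class CLS consists of the search problems solvable by gradient descent on a bounded domain, with no bound on the number of steps. It equals $\mathsf{PPAD}\cap\mathsf{PLS}$ (Fearnley et al., 2022).

A point $x\in[0,1]^n$ is an *$\varepsilon$-KKT point* of a polynomial $q$ if $\partial_iq(x)\le\varepsilon$ whenever $x_i>0$, and $\partial_iq(x)\ge-\varepsilon$ whenever $x_i<1$.

**Theorem 3.5** (Fearnley et al., 2024). *Given a rational quadratic polynomial $q$ and $\varepsilon>0$, both in binary, finding an $\varepsilon$-KKT point of $q$ on $[0,1]^n$ is CLS-complete.*

They state the theorem for exact KKT points and note its polynomial equivalence with this version.

## 4 Complexity of Training GRIL

Section 4.1 gives the upper bounds. Section 4.2 identifies a family of functions that GRIL can simulate, and Section 4.3 uses it for the lower bound. Full proofs are in Appendix A.

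### 4.1 Descent on the arrangement

We first need an effective version, for the worms of Definition 3.1, of the piecewise affine structure described by Mukherjee et al. (2024).

**Proposition 4.1.** *For either problem, one can compute in polynomial time a hyperplane arrangement $\mathcal H$ such that $L$ is affine on each cell. The affine function on a top-dimensional cell has polynomial bit size, and is computable in polynomial time from a rational point of the cell.*

We include the facet hyperplanes of $B$ in $\mathcal H$.

**Lemma 4.2.** *Given a vertex $\theta\in B$ of $\mathcal H$, a polynomial-time algorithm either reports correctly that $\theta$ is critical or returns a vertex in $B$ with smaller loss.*

**Theorem 4.3.** *For every $\ell$, both $\mathrm{Fixed}(\ell)$ and $\mathrm{Trained}(\ell)$ belong to CLS.*

**Theorem 4.4.** *$\mathrm{Fixed}(1)$ is solvable in polynomial time. Moreover, if $\Delta$ is the longest side of $B$, a trajectory that stays in $B$ cannot avoid critical points for longer than time $2m\Delta\|w\|_1$.*

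*Overview of the proof:* The loss at every vertex is a half-integer, which bounds the number of applications of Lemma 4.2. The same structure forces a moving trajectory to have speed at least $1/\sqrt{2m}$.

Keeping all second coordinates very low recovers 1-parameter landscapes, so the theorem covers them.

### 4.2 Simulating hinge programs

Write $a_+=\max(a,0)$ and $\psi(a,b)=(a-b_+)_+$.

**Definition 4.5.** A *hinge program* consists of a box $Z\subseteq[-2,2]^n$ and a function
$$F(z)=A_0(z)+\sum_e\psi\big(A_e(z),A'_e(z)\big).$$
Each of $A_0,A_e,A_e'$ is an affine form with dyadic coefficients written in binary. Their absolute values, constant term included, sum to at most $8$ in each form.

A *formal sub-gradient* at $z$ is a vector
$$\nabla A_0+\sum_e(g_e\nabla A_e+g'_e\nabla A'_e),\qquad(g_e,g'_e)\in\partial\psi\big(A_e(z),A'_e(z)\big).$$
The point $z$ is *formally critical* if some formal sub-gradient satisfies (1) on $Z$.

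**Proposition 4.6.** *Consider one of the following settings:*

1. *$\mathrm{Fixed}(\ell)$ with $\ell\ge2$;*
2. *$\mathrm{Trained}(\ell)$ with $\ell\ge1$;*
3. *the discrete 2-worm with trained center points.*

*From a hinge program one can construct, in polynomial time, an instance in degree $0$ on a forest with at most four vertices per component. At each of its critical points, $n$ designated coordinates, shifted by known integers, form a formally critical point of the program.*

*Overview of the proof:* Each variable is a coordinate of the apex of a small star. We place the stars so that a suitable center point compares two chosen stars and ignores the rest. Differences of GRIL values then serve as penalties for linear equations.

### 4.3 The lower bound

**Theorem 4.7.** *In each setting of Proposition 4.6, finding a point within $\ell_\infty$-distance $1/8$ of a critical point is CLS-hard. This holds in degree $0$, on forests with at most four vertices per component. In the first two settings, both the exact and the approximate problem are CLS-complete.*

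*Overview of the proof:* We write a quadratic polynomial as a linear function plus a combination of squares, and attach a chain of tent map iterates to each square. At a formally critical point, the multipliers along a chain reproduce the derivative of its square up to an exponentially small error. Two more chains per variable record its value so that coarse readings determine it to exponential precision. This last step follows the idea of phase estimation (Kitaev, 1995).

### 4.4 Practical Considerations

Theorem 4.7 applies to every training method, including gradient sampling, momentum and adaptive learning rates. A deterministic or randomized method that always came within $1/8$ of a critical point in polynomial time would yield an algorithm of the same kind for all of CLS. The trajectory bound of Theorem 4.4 also fails for longer worms, with no complexity assumption.

**Proposition 4.8.** *Take an $\ell$-worm with $\ell\ge2$, or the discrete 2-worm. For every $n$ there is a linear loss with $O(n)$ vertices, $O(n)$ fixed center points, coordinates $O(n)$ and weights $O(1)$ that has the following trajectory. It stays in a ball of radius $2$, and remains at Euclidean distance at least $1/2$ from all critical points until time $2^{n-1}$.*

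These are worst-case statements about reaching critical points. They do not preclude fast progress in the loss value or good behavior on particular datasets.

## 5 Conclusion

For linear losses on the landscapes of Definition 3.1, squares with fixed center points admit polynomial-time training to a critical point, and every other case is CLS-complete. Unless CLS is tractable, a polynomial guarantee for D-GRIL must therefore restrict the instances or aim at a weaker kind of stationarity.

We leave two questions open. Our instances use ranks $k$ that grow with the input, and we do not know whether bounded ranks suffice. For discrete worms with fixed center points, we prove only Proposition 4.8.

## A Constructions and Proofs

### A.1 Upper bounds

*Proof of Proposition 4.1.* The horizontal and vertical lines through the points $f(v)$ cut the plane into $O(m^2)$ half-open rectangles, on each of which $K_q$ is constant.

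Let $c$ be such a rectangle and let $W=W_d(p)$. Any two points of $W\cap c$ are joined inside $W\cap c$ by a finite axis-parallel staircase. Indeed, the rectangle they span lies in $c$ and in the bounding square of $W$, and a fine staircase can stay in the remaining diagonal strip, which has positive width. So $W\cap c$ is connected as a poset, and $M_f$ has identity maps on it.

Consequently, the limit and colimit over $W$ are those of a finite diagram. It has one space for each rectangle meeting $W$, and an arrow $c\to c'$ whenever $q\le q'$ for some $q\in W\cap c$ and $q'\in W\cap c'$. In particular, $\mathsf{rk}(W)$ is computable in polynomial time.

Each object and arrow is specified by the solvability of a linear system of constant size. By Fourier–Motzkin elimination, the diagram is determined by the signs of polynomially many linear forms in $(f,p,d)$ with bounded integer coefficients. We include among them the form $d$ and all differences of vertex coordinates.

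Solving the forms that involve $d$ gives linear functions $d_a(f,p)$. Let $\mathcal H$ consist, for each center point, of the hyperplanes $d_a=d_b$ and the zero sets of the forms not involving $d$. On a cell of $\mathcal H$, the sequence of sign patterns seen as $d$ increases is constant. Hence each GRIL value equals one fixed $d_a$ there. We identify it by evaluating the rank between consecutive values $d_a$. ∎

*Proof of Lemma 4.2.* We use cutting planes, in the spirit of Davis et al. (2022). Let $G$ be the set of gradients of the top-dimensional cells whose closures contain $\theta$, so that $\partial L(\theta)=\operatorname{conv}G$. Let $C$ be the tangent cone of $B$ at $\theta$, and put
$$U=\{u\in C:\langle g,u\rangle\le-1\text{ for all }g\in G\}.$$
If $\theta$ is not critical, strictly separating $\operatorname{conv}G$ from the dual cone of $C$ shows that $U\ne\emptyset$.

Given a strong separation oracle for a polyhedron whose inequalities have polynomial bit size, the ellipsoid method finds a point of it or reports emptiness in polynomial time (Grötschel et al., 1988, Theorem 6.4.1). We run it on $U$. A query $u\notin C$ is answered by an inequality of $C$.

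For $u\in C$, lexicographic perturbation gives a top-dimensional cell whose closure contains $\theta+\epsilon u$ for all small $\epsilon\ge0$. Let $g\in G$ be its gradient. If $\langle g,u\rangle\ge0$, we return the violated inequality of $g$. Otherwise $u$ is a feasible descent direction. We then stop and minimize $L$ over the intersection of this closed cell with $B$ by linear programming, obtaining a better vertex.

A point of $U$ output by the method is treated in the same way. If the method reports emptiness, all oracle answers were valid, so $\theta$ is critical. ∎

*Proof of Theorem 4.3.* Vertices of $\mathcal H$ and their losses have polynomial bit size. Lemma 4.2 is therefore a local improvement rule that places both problems in PLS.

For PPAD, take Kuhn's triangulation of $B$ with mesh $\delta$. Assign to each grid point the gradient of a top-dimensional cell whose closure contains it, chosen lexicographically. Interpolate linearly to obtain a field $\tilde g$. The map $\theta\mapsto\Pi_B(\theta-\tilde g(\theta))$, where $\Pi_B$ is the projection onto $B$, is polynomial-time computable and has a Lipschitz constant of polynomial bit size. Finding a point that such a map moves by at most $\delta$ is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2).

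Let $\theta$ be such a point and $\theta'$ its image. Let $\Phi$ be the smallest face of $B$ containing $\theta'$, and let $\mathcal N$ be the normal cone there. The vector $\tilde g(\theta)$ is a convex combination of the gradients $g_i$ of at most $\dim B+1$ closed cells. These cells and $\Phi$ all come within $2\delta$ of $\theta'$ in the sup norm. Also, $\operatorname{conv}\{g_i\}+\mathcal N$ comes within $\delta$ of $0$.

The least possible distances in these two statements are values of linear programs whose size is polynomial and independent of $\delta$. For a suitable $\delta=2^{-\mathrm{poly}}$, both values must be zero. Any common point of the cells and $\Phi$ is then critical, and linear programming finds one. ∎

*Proof of Theorem 4.4.* For $\ell=1$, the generalized rank is the rank of the map from $p-(d,d)$ to $p+(d,d)$. It is determined by comparing $d$ with the numbers $\pm(f_x(v)-p^x)$ and $\pm(f_y(v)-p^y)$. We may thus take $\mathcal H$ to consist of hyperplanes $\theta_a=c$ and $\theta_a\pm\theta_b=c$ with $c\in\mathbb Z$. On each cell, $L$ is affine with integer coefficients.

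View a consistent system of such equations as a graph on the coordinates. In one component, every coordinate equals $\pm t$ plus an integer, and either $t$ is free or $2t$ is a fixed integer. So the vertices of $\mathcal H$ are half-integral. Moreover, the direction space of each cell has a basis of $\{0,\pm1\}$-vectors with disjoint supports.

By Proposition 3.2, $L$ varies by at most $\Delta\|w\|_1$ on $B$. Each improvement by Lemma 4.2 gains at least $1/2$. Starting from a corner of $B$, we reach a critical point after at most $2\Delta\|w\|_1$ improvements.

Now consider a trajectory and a cell with direction space $V$. At almost every time spent in that cell, $\dot\theta\in V$. All gradients of adjacent top-dimensional cells have the same projection $g_V$ onto $V$, as in the chain rule of Davis et al. (2020). Hence, at almost all such times,
$$\dot\theta=-g_V,\qquad\frac{d}{dt}L=-\|g_V\|_2^2.$$
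If $g_V=0$, the point is critical. Otherwise an integer gradient has non-zero inner product with one of the basis vectors, so $\|g_V\|_2^2\ge1/(2m)$. The time bound follows. ∎

### A.2 GRIL of a forest of stars

Put $\omega=\ell d$. Every worm we consider, including the discrete 2-worm, grows with $\omega$, lies in $p+[-\omega,\omega]^2$, and contains $p\pm(\omega,-\omega)$. For an interval $J$, let $\omega_J$ be the supremum of the $\omega$ for which the worm at $p$ lies in $J$. For a direct sum of interval modules, $\ell\lambda_f(p,k)$ is the $k$-th largest of the numbers $\omega_J$.

Consider a star with apex $v$ and leaves $u_0,u_1,\dots$, where $f(u_0)\le f(u_i)\le f(v)$. The classes $[u_0]$ and $[u_i]-[u_0]$ split its $0$-th homology into interval modules. Their supports are ${\uparrow}f(u_0)$ and ${\uparrow}f(u_i)\setminus{\uparrow}f(v)$ for $i\ge1$, where ${\uparrow}$ denotes the upper set.

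We use $N\ge2$ stars of each of three kinds. Set
$$R=40\ell,\quad D=10\ell R,\quad Q=ND,\quad E=(3\ell-2)Q,\quad\Omega=100\ell Q.$$
Each coordinate is an integer reference value plus an *offset* of absolute value less than $R$. The first leaf of every star has reference position $(-3\Omega,-3\Omega)$, and the other leaves have $(-2\Omega,-2\Omega)$. The apexes are as follows for $1\le t\le N$, with irrelevant offsets omitted.

| Star | Leaves | Apex |
|---|---|---|
| $X_t$ | 2 | $(tD+x_t,\,-\Omega)$ |
| $Y_t$ | 3 | $(-\Omega,\,tD+y_t)$ |
| $S_t$ | 2 | $(tD-E+\xi_t,\,tD-E+\eta_t)$ |

The stars $S_t$ are present only when $\ell\ge2$ and the center points are fixed.

At every center point used below, the summands ${\uparrow}f(u_0)$ have $\omega_J>\Omega$. For the other summands, $\omega_J$ is the value at which the worm first meets ${\uparrow}f(v)$. Write $f(v)-p=(a,b)$. Then $X_t$ contributes the value $a_+$ once, and $Y_t$ contributes $b_+$ twice. For the worm of Definition 3.1, $S_t$ contributes
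$$\max\{0,\ a,\ b,\ \ell(a+b)/2\}.$$

We say that $p$ *reads* a list of functions at level $h$ if their values plus $h$ fill a fixed block of consecutive positions in the sorted list of the $\omega_J$, for all offsets. Put $\sigma_r=\ell(\xi_r+\eta_r)/2$.

| Row | Center point | Level $h$ | Readings |
|---|---|---|---|
| 1 | $(iD-D,\ jD-D)$ | $D$ | $x_i,\ y_j,\ y_j$ |
| 2 | $(iD,\ jD)$ | $0$ | $(x_i)_+,\ (y_j)_+,\ (y_j)_+$ |
| 3 | $(iD-D,\ rD-E-D)$ | $D$ | $x_i,\ \eta_r$ |
| 4 | $(rD-E-D,\ jD-D)$ | $D$ | $\xi_r,\ y_j,\ y_j$ |
| 5 | $(iD-3\ell Q,\ (2r-i)D-(3\ell+2)Q)$ | $3\ell Q$ | $x_i,\ \sigma_r$ |

In rows 1 and 2, taking $j=0$ removes the $y$-readings.

To verify the table, note that every reading has absolute value less than $D/2$. It suffices to show that each other value is either always above $h+D/2$ or always at most $(h-D/2)_+$.

- In rows 1 and 2, the values are $(h+(t-i)D+x_t)_+$ for $X_t$, $(h+(t-j)D+y_t)_+$ for $Y_t$, and $0$ for $S_t$.
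- In row 3, $X_t$ behaves as before. For $S_t$ we have $a<0$ and $a+b<0$, so its value is $(h+(t-r)D+\eta_t)_+$. The values of $Y_t$ exceed $3Q$. Row 4 is symmetric.
- In row 5, $X_t$ again behaves as before. For $S_t$, both $a=2Q+(t-i)D+\xi_t$ and $b=4Q+(t+i-2r)D+\eta_t$ are positive. Its value is therefore $h+\ell(t-r)D+\sigma_t$. The value of $Y_t$ is $h+2Q+(t+i-2r)D+y_t>h+D$.

A single reading gives $x_i$ or $(x_i)_+$. The largest reading minus the smallest gives the *links*
$$|x_i-y_j|,\qquad|x_i-\eta_r|,\qquad|\xi_r-y_j|,\qquad|x_i-\sigma_r|.$$
In row 2, the largest reading minus the second largest is $\psi(x_i,y_j)$, because $(y_j)_+$ occurs twice. Up to an additive constant, each of these functions is a linear loss with one center point.

**Trained center points.** Here we use only rows 1 and 2, which hold for all our worms. We give each term its own center point, with offset $(-\pi,-\pi')$. This replaces $x_t$ by $x_t+\pi$ and $y_t$ by $y_t+\pi'$ in its readings.

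Add two more stars $X_{3N}$ and $Y_{6N}$, with offsets $x_*$ and $y_*$. Their values at zero offsets lie in $[2Q,3Q]$ and $[5Q,7Q]$, while those of the other apexes are at most $Q+D$. So every center point also reads $x_*+\pi$ and $y_*+\pi'$ separately.

We *pin* $\pi$ by confining $\pi$ and $x_*$ to $[0,1]$ and adding the penalty $x_*+\pi$. We pin $\pi'$ in the same way. All offsets of center points are pinned unless stated otherwise.

### A.3 Proof of Proposition 4.6

**A circuit for the affine forms.** For each form $A$ of the program, $A/8$ is a convex combination of $0,\pm1,\pm z_i$ with dyadic weights. Split the weights into powers of two. Since they sum to one, the smallest occurs an even number of times unless it equals one. Repeatedly merging two terms of smallest weight computes $A/8$ by polynomially many averaging steps. Three doublings then give $A$. All values lie in $[-16,16]$.

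Negation, averaging and doubling are expressed by
$$z'+z=0+0,\qquad z'+z'=z_a+z_b,\qquad z'+0=z+z.$$
So we need only the constants $0,1$ and equations of the form $z_1+z_2=z_3+z_4$.

**Penalties.** Each circuit variable is the offset $x_i$ of its own star. Inputs are confined to their intervals in $Z$. A constant $c$ is confined to $[c,c+1]$ and receives the penalty $x_i-c$. All other unpinned offsets range over $[-R+1,R-1]$. Each equation is implemented on fresh stars.

- With fixed center points, we use links for
$$\eta=z_1,\quad y=z_2,\quad\xi=y,\qquad\eta'=z_3,\quad y'=z_4,\quad\xi'=y',\qquad x=\sigma,\quad x=\sigma'.$$
- With trained center points, we link $y_{j+1}$ to $z_2$ and $y_j$ to $z_3$. Through intermediate $Y$-stars, we link $x_i$ to $z_1$ and $x_{i+1}$ to $z_4$. We then take one center point from row 1 and leave its offset $\pi$ unpinned. Its readings at levels $D$ and $2D$ give the penalties
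$$|x_i+\pi-y_j-\pi'|,\qquad|x_{i+1}+\pi-y_{j+1}-\pi'|.$$

In both cases the penalties can vanish together exactly when $z_1+z_2=z_3+z_4$. The auxiliary offsets are then uniquely determined and lie in their intervals.

Finally, link a fresh $Y$-star to each variable holding a form $A'_e$. Rows 1 and 2 now express every term of $F$. Let $\hat F$ be the sum of these terms and $P$ the sum of all penalties. The function $P$ is convex, and it is non-negative on the box $B$. Offsets occurring in neither $\hat F$ nor $P$ are held fixed in what follows.

The zero set of $P$ in $B$ is $\iota(Z)$, where the affine map $\iota$ evaluates the circuit and the auxiliary offsets. Let $\theta\in B$ have inputs $z$. Every pin, link and equation has defect $O(P(\theta))$. Negation and averaging do not amplify errors, and each path through the circuit has at most three doublings. Hence
$$\|\theta-\iota(z)\|_\infty\le C\,P(\theta),\qquad C=O(N).$$
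Let $\Gamma=O(N)$ bound the $\ell_1$-norms of the sub-gradients of $\hat F$. Choose an integer $\beta>\Gamma C$ and set $L=\hat F+\beta P$. All integers in this instance have polynomial magnitude.

**Critical points.** Let $\theta$ be critical, with inputs $z$. The formulas above hold on a neighborhood of $B$. By the sum rule, (1) holds for some $g+\beta g'$ with $g\in\partial\hat F(\theta)$ and $g'\in\partial P(\theta)$. Testing it at $\iota(z)$ and using the convexity of $P$ gives
$$0\le(\Gamma C-\beta)P(\theta).$$
Thus $P(\theta)=0$ and $\theta=\iota(z)$.

For any $z'\in Z$, convexity gives $\langle g',\iota(z')-\theta\rangle\le0$. Therefore $\langle g,\iota(z')-\iota(z)\rangle\ge0$. By the sum rule again, the pullback of $g$ along $\iota$ is a formal sub-gradient of $F$ at $z$. So $z$ is formally critical. ∎

### A.4 Proof of Theorem 4.7

Let $(q,\varepsilon)$ be an instance of Theorem 3.5. Put
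$$\varphi(u)=u-u^2,\qquad T(u)=\min(2u,\,2-2u).$$
Checking the cases $u<1/2$, $u>1/2$ and $u=1/2$ gives
$$\varphi'(u)=\frac s4\big(1+\varphi'(T(u))\big)\quad\text{for every }s\in\partial T(u).\tag{2}$$
At $u=1/2$, both sides vanish for every $s\in[-2,2]$.

**The hinge program.** Up to a constant,
$$q(x)=\sum_ib_ix_i+\sum_ec_e\,\varphi(u_{e,0}(x)),$$
where the *seeds* $u_{e,0}$ are the forms $(x_i+x_j)/2$ for $i\le j$. After scaling $q$ and $\varepsilon$, we may assume $\sum|b_i|+\sum|c_e|\le1/2$ and $\varepsilon\le1/2$.

Take the least $r$ with $2^{-r}\le\varepsilon/4$, and a dyadic $\tau$ with $O(r)$ bits and $|\tau-1/3|\le2^{-r}/100$. Add the seeds $x_i/2$ and $x_i/2+\tau$ with coefficient zero. All seeds map the cube into $[0,1]$. Now replace all coefficients by non-zero dyadic numbers, with total change at most $\varepsilon/4$. We keep the names $b_i,c_e$, and $q$ continues to denote the unrounded polynomial.

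The variables are $x\in[0,1]^n$ and $u_{e,t}\in[-1,2]$ for $1\le t\le r$. Define
$$F=\sum_ib_ix_i+\sum_e\sum_{t=1}^r\Big(c_e4^{-t}u_{e,t}+V_e(u_{e,t-1},u_{e,t})\Big),$$
where
$$V_e(u,u')=\begin{cases}\psi(2u-u',\,4u-2)=(T(u)-u')_+&\text{if }c_e>0,\\ \psi(u'-2u,\,0)+\psi(u'-2+2u,\,0)&\text{if }c_e<0.\end{cases}$$
This is a hinge program. By Proposition 4.6, it suffices to recover an $\varepsilon$-KKT point from a $1/8$-approximation of a formally critical point $(x,u)$. Let $\gamma$ be a formal sub-gradient satisfying (1) there.

**Each chain follows the tent map.** Fix $e$, drop it from the notation, and let $\kappa$ be the sign of $c$. The $t$-th term $V$ contributes $\kappa\mu_t(s_t\nabla u_{t-1}-\nabla u_t)$ to $\gamma$, where $\mu_t\ge0$ and $|s_t|\le2$. With $v_t=\kappa(T(u_{t-1})-u_t)$, the definition of $V$ gives three facts:

- If $v_t<0$, then $\mu_t=0$.
- If $v_t>0$, then $\mu_t\ge1$.
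- If $v_t=0$ and $\mu_t>0$, then $s_t\in\partial T(u_{t-1})$.

Set $\mu_{r+1}=s_{r+1}=0$. The component $\gamma_t$ of $\gamma$ along $u_t$ satisfies
$$\kappa\gamma_t=|c|4^{-t}-\mu_t+\mu_{t+1}s_{t+1}.\tag{3}$$
By (1), $\gamma_t\ge0$ unless $u_t=2$, and $\gamma_t\le0$ unless $u_t=-1$. We claim that every $u_t$ lies in $[0,1]$.

Suppose $c>0$. Then $\mu_t\le c4^{-t}+2\mu_{t+1}$. This follows from (3) if $u_t<2$, and from $\mu_t=0$ if $u_t=2$. Downward induction gives $\mu_t<2c4^{-t}<1$, so $u_t\ge T(u_{t-1})$. If $u_{t-1}\in[0,1]$, then $u_t\ge0$ and $\gamma_t\le0$. Hence $\mu_t\ge c4^{-t}-2\mu_{t+1}>0$, which forces $u_t=T(u_{t-1})\in[0,1]$. The claim follows by induction.

Suppose $c<0$. If $u_t>1$, then $\mu_t\ge1$. The term $(u_{t+1}-2u_t)_+$, if present, vanishes locally, so $\mu_{t+1}s_{t+1}\le0$. Thus $\gamma_t>0$, a contradiction. Next, let $t$ be the first index with $u_t<0$. Then $u_{t-1}\in[0,1]$ and $\mu_t=0$. The term $(u_{t+1}-2+2u_t)_+$, if present, vanishes locally, so $\mu_{t+1}s_{t+1}\ge0$. Thus $\gamma_t<0$, again a contradiction.

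The claim gives $\gamma_t=0$ for all $t$. Downward induction in (3) now yields $0<\mu_t<2|c|4^{-t}<1$. Therefore $u_t=T(u_{t-1})$ and $s_t\in\partial T(u_{t-1})$, for either sign of $c$.

**Each chain computes a derivative.** Put $a_t=4^t\mu_{t+1}s_{t+1}/|c|$. Then $a_r=0$, and (3) gives $a_{t-1}=s_t(1+a_t)/4$. Comparing with (2),
$$|a_{t-1}-\varphi'(u_{t-1})|\le\tfrac12|a_t-\varphi'(u_t)|.$$
Since $|\varphi'|\le1$ on $[0,1]$, we get $|a_0-\varphi'(u_0)|\le2^{-r}$. The chain contributes $ca_0\nabla u_0$ to the $x$-part $\gamma_x$ of $\gamma$. Summing over the chains and accounting for the rounding,
$$\|\gamma_x-\nabla q(x)\|_\infty\le\varepsilon/4+2^{-r}.\tag{4}$$

**Recovering $x$.** Write $[y]=\operatorname{dist}(y,2\mathbb Z)$, so that $T([y])=[2y]$. Fix $i$ and let $\zeta=x_i/2$. The two extra chains hold the values $[2^t\zeta]$ and $[2^t(\zeta+\tau)]$. Since $1/8+1/100<1/7$, the approximate point gives us
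$$[2^t\zeta]\quad\text{and}\quad[2^t\zeta+2^t/3]$$
to within $1/7$, for $1\le t\le r$. Call $\zeta'\in[0,1/2]$ *$t$-compatible* if it matches these data to within $1/7$ at levels $1,\dots,t$. The true value $\zeta$ is compatible at all levels.

We show by induction that a $t$-compatible $\zeta'$ satisfies $2^t|\zeta-\zeta'|\le2/7$. Put $y=2^t\zeta$ and $y'=2^t\zeta'$. Modulo $2$, the first reading places $y'$ within $2/7$ of $y$ or of $-y$. The second places it within $2/7$ of $y$ or of $-y-2^{t+1}/3$.

The two reflected points are at distance $[2^{t+1}/3]=2/3>4/7$, so $[y-y']\le2/7$. Also $|y-y'|\le1$, by the range of $\zeta'$ when $t=1$ and by induction otherwise. Hence $|y-y'|\le2/7$.

The $t$-compatible points thus lie in an interval of length less than $2^{-t}$, on which the next two conditions have $O(1)$ breakpoints. We can therefore compute these sets successively in polynomial time. Doubling any $r$-compatible point gives $\hat x_i$ with $|\hat x_i-x_i|\le2^{-r}$.

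Round $\hat x_i$ to $0$ or $1$ if it is within $2^{-r}$ of that endpoint, and call the resulting vector $\tilde x$. Then $\tilde x_i>0$ implies $x_i>0$, and $\tilde x_i<1$ implies $x_i<1$. By our normalization,
$$\|\nabla q(\tilde x)-\nabla q(x)\|_\infty\le\|\tilde x-x\|_\infty\le2\cdot2^{-r}.$$
Together with (1) and (4), this shows that $\tilde x$ is a KKT point with error at most $\varepsilon/4+3\cdot2^{-r}\le\varepsilon$. This proves hardness, and Theorem 4.3 gives completeness. ∎

### A.5 Proof of Proposition 4.8

We first adapt the table of Section A.2 to the discrete 2-worm. By its maximal points in Remark 3.3, the value of $S_t$ is $2\max(a,b)$ if $a,b>0$, and $\max(a,b,0)$ otherwise. Rows 1–4 are unchanged.

Replace row 5 by the center point $(iD-h,\ rD-5Q)$ with $h=8Q-2(r-i)D$. There
$$a=h/2+(t-r)D+\xi_t\ >\ b=Q+(t-r)D+\eta_t\ >\ 0,$$
and the values of $Y_t$ are below $6Q<h-D$. So this point reads $x_i$ and $\sigma_r:=2\xi_r$.

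For either kind of worm, take
$$L=|x_{n+1}|+\sum_{i=1}^n\big(|x_i-\sigma_i|+|\xi_i-y_i|+|y_i-x_{i+1}|+|\eta_i-x_{i+1}|\big),$$
using $|x|=2x_+-x$ for the first term. Let $\theta$ be the vector of offsets occurring here, and start all other offsets at zero. While the offsets are below $R$ in absolute value, $L$ is convex and its critical points are given by $\theta=0$.

Let $\nu$ be the vector with $x_i=\ell^{1-i}$ and $\xi_i=\eta_i=y_i=\ell^{-i}$. Then $1\le\|\nu\|_2<2$. By convexity, $\|\theta\|_2$ does not increase along the trajectory starting at $\nu$, so the formula for $L$ remains valid.

Every term of $L$ except the first is invariant under translation along $\nu$. Hence $|\langle g,\nu\rangle|\le\ell^{-n}$ for every sub-gradient $g$, and
$$\|\theta(t)\|_2\ge\frac{\langle\theta(t),\nu\rangle}{\|\nu\|_2}\ge1-\ell^{-n}t.$$
This is at least $1/2$ for $t\le2^{n-1}$. ∎
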